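# Stability of the weak limit of an extended splitting method for monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** In this article, we ask how the solution selected by Dong's extended splitting method depends on the starting point. We work in real Hilbert spaces, with exact resolvents and fixed parameters. The answer involves the relaxation parameter $\theta$ and the condition number $\kappa$ of an explicit linear operator. We prove that the weak limit is always a norm-continuous function of the starting point. If $\theta\kappa<2$, then moving the starting point by $\varepsilon$, at bounded distance from the solution set, moves the limit by $O(1/\sqrt{\log(1/\varepsilon)})$, uniformly in the monotone operators and the dimension. When the cocoercive operator and the extrapolation parameter vanish, the method is standard projective splitting. For it, we show that this logarithmic order is exact in the worst case whenever $1<\kappa<2/\theta$, and that a modulus of continuity common to all problems exists if and only if $\theta\kappa\le2$.

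**Keywords** Monotone inclusions · Projective splitting · Self-adaptive steplength · Modulus of continuity

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15

## 1 Introduction

Let $\mathcal H,\mathcal G$ be real Hilbert spaces. The problem studied in this article is the monotone inclusion

$$0\in C(x)+A(x)+Q^*B(Qx-q).\tag{1}$$

Here $C:\mathcal H\to\mathcal H$ is $c$-cocoercive, $A$ and $B$ are maximal monotone, $Q:\mathcal H\to\mathcal G$ is bounded linear, and $q\in\mathcal G$. When $C=0$ we allow $c=\infty$. We assume that the Kuhn–Tucker set

$$Z:=\{(x,u):-Q^*u\in C(x)+A(x),\ u\in B(Qx-q)\}$$

is nonempty.

When there are many solutions, a convergent method selects one of them. The Douglas–Rachford method [2,3] and the method of Vũ [4] and Condat [5] iterate an operator that is nonexpansive in a suitable norm. Their limits are therefore nonexpansive functions of the starting point.

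The extended splitting method of Dong [1], which contains the projective methods of Eckstein and Svaiter [6] and of Alotaibi, Combettes and Shahzad [7], works differently. For $z=(x,u)$, it reads

$$z^{k+1}=z^k-\gamma_k\,g(z^k).$$

The direction $g$ depends on two scaling factors $\alpha,\beta$ and an extrapolation parameter $t$. The steplength $\gamma_k$ is computed from the current iterate and relaxed by $\theta\in(0,2)$. The iterates converge weakly to a point $P(z^0)\in Z$. Dong [1, Sect. 5.4] presents the self-adaptive steplength as an advantage over [4,5], and suggests that the method lies outside the proximal point framework. This leads to our question: *how much of the stability of the limit survives the self-adaptive steplength?*

Convergence rates for projective splitting are known [8]. It has also been identified as a nonlinear forward-backward or warped proximal iteration [9,10]; see [11] for a survey. These analyses compare one run with the solution set. Such a comparison gives continuity of $P$ at starting points from which convergence is strong, but no uniform modulus. We know of no stronger result on $P$.

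In Sect. 3 we associate with the method a positive operator $S$, independent of $A$ and $B$, with condition number $\kappa$. We then prove the following.

- The map $P$ is norm-continuous for all admissible parameters, even where convergence is only weak (Theorem 4.1).
- If $\theta\kappa\le2$, then at bounded distance from $Z$ it has a logarithmic modulus of continuity, which is independent of the monotone operators and the dimension (Theorem 4.2).
- For $t=0$, $C=0$ and $c=\infty$, let $\Omega(\varepsilon)$ be the worst-case displacement of the limit caused by a perturbation of size $\varepsilon$, as defined in Sect. 6. It behaves as follows (Theorem 6.1).

| Parameters | $\Omega(\varepsilon)$ as $\varepsilon\to0$ |
|---|---|
| $\kappa=1$ | at most $\varepsilon$ |
| $1<\kappa<2/\theta$ | of exact order $(\log(1/\varepsilon))^{-1/2}$ |
| $\kappa=2/\theta$ | tends to zero, but only logarithmically |
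| $\kappa>2/\theta$ | bounded away from zero |

In the last setting, $Q=I$ gives $\kappa=\max\{\alpha\beta,1/(\alpha\beta)\}$. Thus the unrelaxed method of [6] with $t=0$ is uniformly stable exactly when $1/2\le\alpha\beta\le2$.

The upper bounds cannot be obtained by comparing two runs at equal iteration counts, since nearby runs may separate completely (Proposition 5.1). We compare them at equal accumulated steplength. This idea goes back to Kobayashi's inequality [12]; see also [13]. The error term in that inequality grows with $\sum\gamma_k^2$, which is infinite here. When $\theta\kappa<2$, our error is of the order of a single step.

The closest negative result that we know is the exponential sensitivity of Nesterov's method to its starting point, found by Attia and Koren [14]. It concerns the iterates of a momentum method. Our construction of an operator from prescribed runs uses the interpolation technique of [15].

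The article proceeds as follows. Sect. 2 collects the tools. Sect. 3 states the method and derives an inequality for its direction. Sect. 4 proves the stability estimates, and Sect. 5 constructs the worst-case examples. Sect. 6 applies both to known methods, and Sect. 7 lists what remains open.

## 2 Preliminary results

In this section, we recall two classical facts and prove an inequality for Rayleigh quotients. For a self-adjoint positive semidefinite $S$, we write $\|g\|_S^2:=\langle Sg,g\rangle$.

**Definition 2.1** A map $f$ from a subset of a Hilbert space $E$ into $E$ is *$s$-cocoercive* if, on this subset,

$$\langle f(\xi)-f(\xi'),\xi-\xi'\rangle\ge s\|f(\xi)-f(\xi')\|^2.$$

**Lemma 2.1** (see [16])

(i) *If $G:E\to E$ is $1$-cocoercive, there is a maximal monotone $T$ with $G(\xi)\in T(\xi-G(\xi))$ for all $\xi$.*

(ii) *For $s>0$, an $s$-cocoercive map on a subset of $E$ has an $s$-cocoercive extension to $E$.*

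Part (i) is Minty's theorem. Part (ii) is the Kirszbraun–Valentine theorem applied to $I-2sf$.

**Lemma 2.2** *Let $S$ be self-adjoint with $I\preceq S\preceq\kappa I$. Put $\Phi(g):=(\|g\|_S^2/\|g\|^2)\,g$ and $\Phi(0):=0$. Then $\Phi$ is $3\kappa$-Lipschitz continuous, and*

$$\langle\Phi(g)-\Phi(g'),g-g'\rangle\le\kappa\|g-g'\|_S^2\quad\text{for all }g,g'.$$

*Proof* The map $\Phi$ is continuous and positively homogeneous. At a unit vector $g$, with $\rho:=\|g\|_S^2$, its derivative is

$$D\Phi(g)h=\rho h+2\langle(S-\rho I)g,h\rangle g,$$

whose norm is at most $3\kappa$. Writing $h=ag+n$ with $n\perp g$, we get

$$\langle D\Phi(g)h,h\rangle=\|h\|_S^2+\rho\|n\|^2-\|n\|_S^2\le\|h\|_S^2+(\kappa-1)\|h\|^2\le\kappa\|h\|_S^2.$$

For $g\ne g'$, integrate along the segment joining them, which meets the origin at most once. □

## 3 The splitting method

In this section, we state the error-free form of [1, Algorithm 3.1] and show that its direction is a cocoercive function of the iterate. For $r=(r_1,r_2)\in\mathcal H\times\mathcal G$, put

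$$\begin{aligned}Mr&:=\big(\alpha r_1+\beta Q^*(r_2-tQr_1),\ Qr_1-r_2\big),\\ \varphi(r)&:=\Big(\alpha-\frac1{4c}\Big)\|r_1\|^2+\beta\|r_2\|^2-t\beta\langle Qr_1,r_2\rangle.\end{aligned}$$

**Algorithm 3.1**

Step 0. Take $z^0\in\mathcal H\times\mathcal G$, $\theta\in(0,2)$, $t\in\mathbb R$ and $\alpha,\beta>0$ with

$$4\Big(\alpha-\frac1{4c}\Big)>t^2\beta\|Q\|^2.\tag{2}$$

Step 1. At $z=(x,u)=z^k$, compute

$$\begin{aligned}y&=(\alpha I+A)^{-1}(\alpha x-C(x)-Q^*u),\qquad \hat y=(1-t)x+ty,\\ v&=(\beta I+B)^{-1}(\beta(Q\hat y-q)+u),\\ r(z)&=(x-y,\ Qx-q-v),\qquad g(z)=Mr(z).\end{aligned}$$

Step 2. If $g(z^k)=0$, put $z^{k+1}=z^k$. Otherwise put

$$z^{k+1}=z^k-\gamma_kg(z^k),\qquad\gamma_k=\theta\,\varphi(r(z^k))/\|g(z^k)\|^2.$$

We denote the iteration map by $F$, so that $z^{k+1}=F(z^k)$.

By (2), the quadratic form $\varphi$ is coercive. The equation $Mr=(g_1,g_2)$ is equivalent to

$$\big(\alpha I+(1-t)\beta Q^*Q\big)r_1=g_1+\beta Q^*g_2,\qquad r_2=Qr_1-g_2.\tag{3}$$

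Since $t-1\le t^2/4$, condition (2) makes $M$ boundedly invertible. Hence

$$\langle Sg,g\rangle:=\varphi(M^{-1}g)$$

defines a bounded, self-adjoint, coercive operator $S$. From now on, $s_0>0$ and $\kappa\ge1$ are any numbers with $s_0I\preceq S\preceq\kappa s_0I$.

**Remark 3.1** The number $\kappa$ can be chosen in terms of $\alpha,\beta,t,c$ and any upper bound on $\|Q\|$ that satisfies (2). For $t=0$ and $c=\infty$, substituting (3) into $\varphi$ gives

$$S=\operatorname{diag}\big((\alpha I+\beta Q^*Q)^{-1},\ \alpha\beta(\alpha I+\beta QQ^*)^{-1}\big).\tag{4}$$

**Lemma 3.1** *The zeros of $g$ are the points of $Z$, and for all $z,z'$,*

$$\langle g(z)-g(z'),z-z'\rangle\ge\|g(z)-g(z')\|_S^2.\tag{5}$$

*Proof* We have $g(z)=0$ if and only if $y=x$ and $v=Qx-q$, that is, $z\in Z$. Put

$$a:=\alpha r_1-C(x)-Q^*u\in A(y),\qquad b:=u+\beta(r_2-tQr_1)\in B(v).$$

Then $g(z)=(a+C(x)+Q^*b,\ v-Qy+q)$. Let $\Delta$ denote the difference between the values at $z$ and $z'$. Monotonicity and cocoercivity give

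$$\langle\Delta g,(\Delta y,\Delta b)\rangle=\langle\Delta a,\Delta y\rangle+\langle\Delta v,\Delta b\rangle+\langle\Delta C,\Delta x-\Delta r_1\rangle\ge-\frac1{4c}\|\Delta r_1\|^2.$$

Since $z-(y,b)=(r_1,\beta(tQr_1-r_2))$, direct expansion gives

$$\langle\Delta g,\Delta z-(\Delta y,\Delta b)\rangle=\varphi(\Delta r)+\frac1{4c}\|\Delta r_1\|^2.$$

Adding the two relations proves (5). □

For $z'\in Z$, this is the error-free case of [1, Lemma 4.3]. Reading the predictor as a single preconditioned forward-backward step is an idea of [9,17].

## 4 Stability

In this section, we estimate the distance between the limits of two runs. Replacing $g$ by $s_0g$ and $S$ by $S/s_0$ changes neither (5) nor the iterates. So we assume in this section that

$$I\preceq S\preceq\kappa I,\qquad F=I-\theta\,\Phi\circ g,\qquad\gamma_k\in[\theta,\theta\kappa].$$

We write $g^k:=g(z^k)$, and set $\gamma_k:=\theta$ if $g^k=0$. The letter $K$ denotes constants that depend only on $\theta$ and $\kappa$. By (5) and Lemma 2.2, $F$ is Lipschitz continuous with constant $L:=1+6\kappa$.

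**Lemma 4.1** *Let $\operatorname{dist}(z^0,Z)\le R$ and $V:=\sum_k\|g^{k+1}-g^k\|^2$.*

(i) *We have $\operatorname{dist}(z^k,Z)\le R$ and $\sum_k\|g^k\|^2\le KR^2$, and $z^k$ converges weakly to a point $P(z^0)\in Z$.*

(ii) *If $\theta\kappa\le2$, then $\|g^k\|$ is nonincreasing and $\|g^k\|\le KR/\sqrt{k+1}$. Moreover, $V\le K\|g^0\|^2$ if $\theta\kappa<2$, and $V\le KR\|g^0\|$ if $\theta\kappa=2$.*

*Proof* (i) This part is due to [1]. For $z^*\in Z$, inequality (5) gives

$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\theta(2-\theta)\|g^k\|^2,$$

which yields the two bounds. Since $g$ is maximal monotone and $g^k\to0$, all weak cluster points lie in $Z$, and Opial's lemma applies.

(ii) Put $e:=g^{k+1}-g^k$ and $\varrho_k:=\|g^k\|^2-\|g^{k+1}\|^2$. By (5), $\|e\|_S^2\le-\gamma_k\langle e,g^k\rangle$. Hence

$$\gamma_k\varrho_k\ge2\|e\|_{S-I}^2+(2-\gamma_k)\|e\|^2\ge0.\tag{6}$$

Together with (i), this proves every assertion except the last.

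Let $\theta\kappa=2$. Then $\kappa>1$ and $(2-\gamma_k)\|g^k\|^2=\theta\|g^k\|_{\kappa I-S}^2$. Splitting $(\kappa-1)I=(S-I)+(\kappa I-S)$ and using (6), we obtain

$$\|e\|^2\le2|\langle e,g^k\rangle|\le K\big(\|e\|_{S-I}\|g^k\|+\|e\|\,\|g^k\|_{\kappa I-S}\big)\le K\|g^k\|\sqrt{\varrho_k}.$$

Sum over $k$ and apply the Cauchy–Schwarz inequality. □

We now parametrize a run by its accumulated steplength $\Gamma_k:=\sum_{j<k}\gamma_j$. For $\tau\in I_k:=[\Gamma_k,\Gamma_{k+1})$, put

$$z_\tau:=z^k-(\tau-\Gamma_k)g^k,\qquad g_\tau:=g^k,\qquad\chi_\tau:=\tau-\Gamma_k-\gamma_k/2.$$

Note that $\chi$ has mean zero on each $I_k$. Primes refer to a second run, which has its own nodes $\Gamma'_k$.

**Lemma 4.2** *For the runs starting at $z$ and $z'$,*

$$\begin{aligned}\|P(z)-P(z')\|^2\le{}&\|z-z'\|^2-2\int_0^\infty(\chi_\tau+\chi'_\tau)\langle g_\tau,g'_\tau\rangle\,d\tau\\&+\int_0^\infty\Big(\theta\langle g_\tau-g'_\tau,\Phi(g_\tau)-\Phi(g'_\tau)\rangle-2\|g_\tau-g'_\tau\|_S^2\Big)d\tau.\end{aligned}\tag{7}$$

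*Proof* On $I_k$ we have $z^k=z_\tau+\frac\theta2\Phi(g_\tau)+\chi_\tau g_\tau$, and likewise for the second run. Apply (5) to the two iterates that are current at time $\tau$. For almost every $\tau$,

$$\begin{aligned}\frac d{d\tau}\|z_\tau-z'_\tau\|^2={}&-2\langle g_\tau-g'_\tau,z_\tau-z'_\tau\rangle\\ \le{}&\theta\langle g_\tau-g'_\tau,\Phi(g_\tau)-\Phi(g'_\tau)\rangle-2\|g_\tau-g'_\tau\|_S^2\\&+2\langle g_\tau-g'_\tau,\chi_\tau g_\tau-\chi'_\tau g'_\tau\rangle.\end{aligned}$$

The upper bound is integrable by Lemma 4.1(i), and $\chi_\tau\|g_\tau\|^2$ and $\chi'_\tau\|g'_\tau\|^2$ have integral zero. Since $z_\tau-z'_\tau$ converges weakly to $P(z)-P(z')$, weak lower semicontinuity of the norm gives (7). □

**Theorem 4.1** *For every $\theta\in(0,2)$ and all parameters satisfying (2), the map $P$ is continuous in norm.*

*Proof* Since $\langle g,\Phi(g)\rangle=\|g\|_S^2$, the total integrand in (7) is at most

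$$-(2-\theta)\big(\|g_\tau\|^2+\|g'_\tau\|^2\big)+K\|g_\tau\|\|g'_\tau\|.$$

By Young's inequality, this is at most $K\|g_\tau\|^2$. Apply (7) to $z^n$ and $z'^n$, whose limits are still $P(z)$ and $P(z')$. We get

$$\|P(z)-P(z')\|^2\le L^{2n}\|z-z'\|^2+K\sum_{k\ge n}\|g^k\|^2.$$

The last term does not depend on $z'$. Let $z'\to z$, and then let $n\to\infty$. □

**Theorem 4.2** *Let (2) hold. Let $z,z'$ be within distance $R$ of $Z$, with $\|z-z'\|\le\varepsilon R$ and $0<\varepsilon<1$.*

(i) *If $\kappa=1$, then $\|P(z)-P(z')\|\le\|z-z'\|$.*

(ii) *If $\theta\kappa<2$, then*

$$\|P(z)-P(z')\|^2\le\|z-z'\|^2+K\big(\|z-F(z)\|^2+\|z'-F(z')\|^2\big),\tag{8}$$

*and $\|P(z)-P(z')\|\le KR\,(\log(1/\varepsilon))^{-1/2}$.*

(iii) *If $\theta\kappa=2$, then $\|P(z)-P(z')\|\le KR\,(\log(1/\varepsilon))^{-1/8}$.*

*Proof* If $\kappa=1$, then $F=I-\theta g$ is nonexpansive by (5), and (i) follows.

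Let $\theta\kappa\le2$, and put $J:=\int_0^\infty\|g_\tau-g'_\tau\|^2d\tau$. By Lemma 2.2, the last integral in (7) is at most $-(2-\theta\kappa)J$. For the other integral, we use

$$-2\int\chi_\tau\langle g_\tau,g'_\tau\rangle\,d\tau=\int\chi_\tau\|g_\tau-g'_\tau\|^2d\tau-\int\chi_\tau\|g'_\tau\|^2d\tau.\tag{9}$$

Now $|\chi|\le1$ and $I_k$ has length at most $2$. Since $\chi$ has mean zero on $I_k$, every step function $f$ satisfies

$$\Big|\int_{I_k}\chi_\tau f(\tau)\,d\tau\Big|\le\int_{I_k}|f(\tau)-f(\Gamma_k)|\,d\tau.$$

For the nonincreasing function $f(\tau)=\|g'_\tau\|^2$, these bounds telescope to at most $2\|g'^0\|^2$.

For $f(\tau)=\|g_\tau-g'_\tau\|^2$, put $e_\tau:=g'_\tau-g'_{\Gamma_k}$ on $I_k$. Then

$$|f(\tau)-f(\Gamma_k)|\le2\|g_\tau-g'_\tau\|\|e_\tau\|+\|e_\tau\|^2.$$

Each $I_k$ contains at most $\kappa+1$ nodes of the second run, so $\int\|e_\tau\|^2d\tau\le2(\kappa+1)V'$. Thus (9) is at most $K(\sqrt{JV'}+V'+\|g'^0\|^2)$.

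The term with $\chi'$ is symmetric. With $W:=V+V'$, we arrive at

$$\|P(z)-P(z')\|^2\le\|z-z'\|^2-(2-\theta\kappa)J+K\big(\sqrt{JW}+W+\|g^0\|^2+\|g'^0\|^2\big).\tag{10}$$

If $\theta\kappa<2$, Young's inequality removes $J$. Lemma 4.1(ii) and $\theta\|g(z)\|\le\|z-F(z)\|$ then give (8). Applying (8) to $z^n,z'^n$ yields

$$\|P(z)-P(z')\|\le L^n\varepsilon R+KR(n+1)^{-p}\tag{11}$$

with $p=1/2$.

If $\theta\kappa=2$, the runs starting at $z^n,z'^n$ have $J\le KR^2$ and $W\le KR^2(n+1)^{-1/2}$. So (10) yields (11) with $p=1/8$.

In both cases, take $n=\lfloor\log(1/\varepsilon)/(2\log L)\rfloor$, for which $L^n\varepsilon\le\sqrt\varepsilon$. □

## 5 Worst-case examples

In this section, we construct problems made of two independent parts that interact only through the common steplength. We no longer normalize $S$.

Let $\sigma\ge0$ be such that (2) holds with $\|Q\|=\sigma$, and put $\mu:=\alpha+(1-t)\beta\sigma^2>0$. We use two kinds of *blocks*, each with a *gain* $m$ and a *weight* $s$.

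| Block | Available if | Gain $m$ | Weight $s$ |
|---|---|---|---|
| primal | $(1-t)\sigma\ge0$ | $\mu$ | $\big(m-\frac1{4c}\big)/m^2$ |
| dual | $t\beta\sigma^2\le\alpha$ | $\mu/(\alpha\beta)$ | $\big(m-\frac{\sigma^2}{4c\alpha^2}\big)/m^2$ |

Fix two available blocks with data $(\sigma_j,m_j,s_j)$, $j=1,2$.

**Lemma 5.1** *Let $E_j$ be Hilbert spaces, and let $f_j:E_j\to E_j$ be $(1/m_j)$-cocoercive with $f_j(0)=0$. There is a problem (1) on $\mathcal H=\mathcal G=E_1\times E_2$, with $C=0$, $q=0$, $Q=\operatorname{diag}(\sigma_1I,\sigma_2I)$ and $0\in Z$, with the following property. On an invariant subspace isometric to $E_1\times E_2$, Algorithm 3.1 reads*

$$\xi_j^{k+1}=\xi_j^k-\gamma_kf_j(\xi_j^k),\qquad\gamma_k=\gamma\big(f_1(\xi_1^k),f_2(\xi_2^k)\big),\tag{12}$$

*where*

$$\gamma(\pi_1,\pi_2):=\theta\,\frac{s_1\|\pi_1\|^2+s_2\|\pi_2\|^2}{\|\pi_1\|^2+\|\pi_2\|^2}.$$

*Moreover, $0<s_j\le1/m_j$.*

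*Proof* Consider one block, with $Q=\sigma I$. Apply Lemma 2.1(i) to $G:=f/m$ to obtain $T$.

For a primal block, take $A=\alpha T$ and $B(v)=(1-t)\beta\sigma T(v/\sigma)$, with $B=0$ if $(1-t)\sigma=0$. At $z=(\xi,0)$, Step 1 gives $y=\xi-G(\xi)$ and $v=\sigma y$. Hence $g(z)=(f(\xi),0)$.

For a dual block, put $\vartheta:=1/\beta-t\sigma^2/\alpha\ge0$. Take $B^{-1}=\vartheta T$, with $B^{-1}=0$ if $\vartheta=0$. Take $A^{-1}(a)=-(\sigma/\alpha)T(-a/\sigma)$, with $A=0$ if $\sigma=0$. At $z=(0,\xi)$, Step 1 gives $y=-\sigma G(\xi)/\alpha$ and $v=\vartheta G(\xi)$. Indeed, for these values the elements $a,b$ in the proof of Lemma 3.1 are $b=\xi-G(\xi)\in B(v)$ and $a=-\sigma b\in A(y)$. Hence $g(z)=(0,f(\xi))$.

In both cases $A$ and $B$ are maximal monotone, and substitution gives $\varphi(r(z))=s\|f(\xi)\|^2$. Coercivity of $\varphi$ shows that $s>0$, and $s\le1/m$ is clear from the table. Now take the product of the two problems. □

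Below we identify $\mathbb C$ with $\mathbb R^2$. The first example shows that the iterates themselves are not uniformly stable, however small $\theta$ is.

**Proposition 5.1** *Let $s_1<s_2$. For every small $\varepsilon>0$, there are linear maps $f_1,f_2$ on $\mathbb C$, as in Lemma 5.1, and two runs of (12) that start $\varepsilon$ apart in the ball of radius $2$ and are at least $1$ apart at some common iteration.*

*Proof* Fix $b>\max_j1/m_j$. Put $f_j(\xi)=(\mathrm i\omega_j+b\omega_j^2)\xi$, with $\omega_1=\varepsilon^2$ and $\omega_2=\varepsilon^3$. These maps have the required cocoercivity for small $\varepsilon$. Each step multiplies $\xi_j$ by $\exp(-\mathrm i\gamma_k\omega_j+O(\omega_j^2))$.

The run from $(0,1)$ has $\gamma_k=\theta s_2$. Along the run from $(\varepsilon,1)$, we have $|f_1|/|f_2|=1+O(\varepsilon)$ for $k=O(\varepsilon^{-3})$, so $\gamma_k=\theta(s_1+s_2)/2+O(\varepsilon)$. At $k=\lfloor2\pi/(\theta(s_2-s_1)\varepsilon^3)\rfloor$, the second components of the two runs have moduli $1+O(\varepsilon)$, and their arguments differ by $\pi+O(\varepsilon)$. □

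**Theorem 5.1** *Let $s_1<s_2$ and $\theta\in(0,2)$. There is $K_0>0$ with the following property. For every small $\varepsilon>0$, there are a problem as in Lemma 5.1, with $\mathcal H=\mathcal G=\mathbb R^6$, and points $z,z'$ of norm at most $2$ such that*

$$\|z-z'\|\le\varepsilon,\qquad\|P(z)-P(z')\|\ge K_0\,(\log(1/\varepsilon))^{-1/2}.$$

*Proof* We prescribe two runs with $E_1=E_2=\mathbb C\times\mathbb R$, and then interpolate them. The first run follows the same spiral in both blocks. In the second, the blocks are alternately ahead of and behind the first run, and the resulting changes of steplength amplify the difference.

Put

$$\nu:=\frac{s_2-s_1}{s_1+s_2},\quad\bar\gamma:=\frac{\theta(s_1+s_2)}2,\quad\bar s:=\max_j\frac1{m_j},\quad b:=\bar\gamma+\frac{2\bar s}{\bar\gamma}.$$

Let $0<\omega\le\delta$ be small, and put $\lambda:=\mathrm i\omega+b\omega^2$. Constants in $O(\cdot)$ do not depend on $\delta$, $\omega$ or $k$.

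*Step 1: a growing profile.* For $\tau\in\mathbb R$, define

$$p_1=e^\tau\cos(10\tau/\nu),\qquad p_2=e^\tau\sin(10\tau/\nu),\qquad w_j=\dot p_j+\nu(\dot p_1-\dot p_2),$$

$$\ell_1=\big(4e^{2\tau}-(1+\nu)p_1^2+\nu p_1p_2\big)^{1/2},\qquad\ell_2=\big(4e^{2\tau}-(1-\nu)p_2^2-\nu p_1p_2\big)^{1/2},$$

where dots denote derivatives. Then $\ell_j\ge e^\tau$, and each of these functions is $e^\tau$ times a smooth periodic function. From $\nu(p_1\dot p_2-p_2\dot p_1)=10e^{2\tau}$, differentiation of $\ell_j^2$ gives

$$-p_jw_j-\ell_j\dot\ell_j=e^{2\tau},\qquad j=1,2.\tag{13}$$

*Step 2: the amplitudes.* We choose $\delta$ among the arbitrarily small numbers with $p_1(3\log\delta)=p_2(3\log\delta)$. Put $N:=\lfloor\delta/\omega^2\rfloor$ and $a_k:=\delta^3$ for $k\ge N$. Going backwards, put

$$a_k:=a_{k+1}-\delta\min\{a_{k+1},\omega^2\},\qquad0\le k<N.$$

Let $\tau_k:=\log a_k$ and $\eta_k:=\tau_{k+1}-\tau_k$. For $k<N$, the number $\eta_k$ lies between $\delta\min\{1,\omega^2/a_{k+1}\}$ and twice that value. Hence

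$$\omega^2/\delta\le\eta_k\le2\delta,\qquad a_k\eta_k\le2\delta\omega^2.\tag{14}$$

At most $\delta^2/\omega^2$ of the backward steps have $a_{k+1}>\omega^2$. The others number at least $\delta/(2\omega^2)$, and each multiplies the amplitude by $1-\delta$. Therefore

$$a_0\le\exp\big(-\delta^2/(2\omega^2)\big).\tag{15}$$

*Step 3: the two runs.* For $j=1,2$ and $k\ge0$, put

$$\xi_j^k:=(e^{-\lambda k},0),\qquad\xi_j'^k:=\big(e^{-\lambda(k+p_j(\tau_k))},\ \omega\ell_j(\tau_k)\big),\qquad\pi_j^k:=\xi_j'^k-\xi_j'^{k+1}.$$

Let $D(\zeta,\ell):=((1-e^{-\lambda})\zeta/\bar\gamma,\,0)$, and prescribe

$$f_j(\xi_j^k):=D\xi_j^k,\qquad f_j(\xi_j'^k):=\frac{\pi_j^k}{\gamma(\pi_1^k,\pi_2^k)}=:D\xi_j'^k+h_j^k.\tag{16}$$

Since $\gamma(\cdot,\cdot)$ is homogeneous of degree zero, both sequences satisfy (12). For $k\ge N$ we have $\pi_1^k=\pi_2^k$, so $h_j^k=0$.

Let $k<N$. Write $a=a_k$ and $\eta=\eta_k$, and evaluate the profile at $\tau_k$. Put $\zeta_j:=e^{-\lambda(k+p_j)}(1-e^{-\lambda})$, so that $\bar\gamma D\xi_j'^k=(\zeta_j,0)$. Taylor's formula gives

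$$\pi_j^k=\Big(\zeta_j\big(1+\eta\dot p_j+O(\delta\eta a)\big),\ -\omega\big(\eta\dot\ell_j+O(\delta\eta a)\big)\Big).$$

Since $k\omega^2\le\delta$, we have $\zeta_j=\omega n(1+O(\delta))$ with the unit complex number $n:=\mathrm ie^{-\mathrm i\omega k}$. By (14),

$$|\zeta_1|/|\zeta_2|=1+O(\omega^2a)=1+O(\delta\eta a).$$

The real coordinate changes $\|\pi_j^k\|$ only by a relative amount $O(\eta^2a^2)$. Hence

$$\frac{\|\pi_1^k\|}{\|\pi_2^k\|}=1+\eta(\dot p_1-\dot p_2)+O(\delta\eta a),\qquad\frac{\bar\gamma}{\gamma(\pi_1^k,\pi_2^k)}=1+\nu\eta(\dot p_1-\dot p_2)+O(\delta\eta a).$$

It follows that

$$\bar\gamma h_j^k=\omega\eta\big[(nw_j,-\dot\ell_j)+O(\delta a)\big],\qquad\xi_j'^k-\xi_j^k=\omega\big[(-np_j,\ell_j)+O(\delta a)\big].$$

By (13), the inner product of these two vectors is $\omega^2\eta a^2(1+O(\delta))$. On the other hand, $\|h_j^k\|^2=O(\omega^2\eta^2a^2)$. For small $\delta$, (14) therefore gives

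$$\langle h_j^k,\xi_j'^k-\xi_j^k\rangle\ge2\bar s\|h_j^k\|^2,\qquad\|h_j^k\|=O(\delta\omega^3).\tag{17}$$

*Step 4: interpolation.* Take two of the prescribed points in $E_j$. Let $\Delta$ be their difference, and $\Delta_{\mathbb C}$ its complex coordinate. The difference of their prescribed values is $D\Delta+h$, with $\|h\|=O(\delta\omega^3)$. We have

$$\operatorname{Re}(1-e^{-\lambda})=(b+\tfrac12)\omega^2+O(\omega^4),\qquad|1-e^{-\lambda}|^2=\omega^2+O(\omega^4).$$

By the choice of $b$,

$$\langle D\Delta+h,\Delta\rangle-\bar s\|D\Delta+h\|^2\ge\omega^2|\Delta_{\mathbb C}|^2+\langle h,\Delta\rangle-2\bar s\|h\|^2.\tag{18}$$

The right-hand side is nonnegative if $h=0$. By (17), it is also nonnegative if the two points have the same index $k$.

In the remaining case, the complex coordinates of the points are $e^{-\lambda\tau}$ and $e^{-\lambda(\tau+d)}$, with $\tau\le N$ and $d\ge1/2$. If $\omega d\le\pi/2$, then $|1-e^{-\lambda d}|\ge\sin(\omega/2)$. Otherwise $|1-e^{-\lambda d}|\ge1-e^{-b\omega\pi/2}$. So $\omega=O(|\Delta_{\mathbb C}|)$. The real coordinate of $\Delta$ is $O(\omega)$, and thus

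$$\|\Delta\|=O(|\Delta_{\mathbb C}|),\qquad\|h\|=O(\delta\omega^2|\Delta_{\mathbb C}|).$$

The right-hand side of (18) is again nonnegative for small $\delta$.

Fix such a $\delta$. By Lemma 2.1(ii), the data (16) extend to $\bar s$-cocoercive maps $f_j$ on $E_j$, and $f_j(0)=0$ by continuity. Lemma 5.1 now applies.

Finally, take $\omega:=\delta/\sqrt{2\log(1/\varepsilon)}$. By (15), the starting points are $O(\omega\varepsilon)$ apart, which is at most $\varepsilon$ when $\varepsilon$ is small. The first run tends to $0$, and the second tends to $(0,\omega\ell_j(\tau_N))$ in block $j$. So the limits are at least $\omega\delta^3=\delta^4/\sqrt{2\log(1/\varepsilon)}$ apart. □

In the next example, an unstable component grows until it forces the steplength down. The mechanism resembles the self-stabilization of gradient descent described in [18].

**Theorem 5.2** *Let $\theta\in(0,2)$ and $\theta m_1s_2>2$. There is $K_0>0$ with the following property. For every small $\varepsilon>0$, there are a problem as in Lemma 5.1, with $\mathcal H=\mathcal G=\mathbb R^4$, and points $z,z'$ of norm at most $2$ such that*

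$$\|z-z'\|\le\varepsilon,\qquad\|P(z)-P(z')\|\ge K_0.$$

*Proof* We have $s_1\le1/m_1<s_2$. The steplength in (12) is $\hat\gamma(\rho)$, where

$$\rho:=\frac{\|f_1\|}{\|f_2\|},\qquad\hat\gamma(\rho):=\theta\,\frac{s_2+s_1\rho^2}{1+\rho^2}.$$

This function decreases strictly from $\gamma^*:=\theta s_2$.

Put $m:=(2+\delta)/\gamma^*$. For small $\delta>0$ we have $m\le m_1$, and there are $0<\rho_-<\rho_+$ with

$$m\hat\gamma(\rho_-)=2+\delta/2,\qquad m\hat\gamma(\rho_+)=2-\delta/2.$$

Since $\rho_+\to0$ as $\delta\to0$, we can fix $\delta$ so that also $7/4\le m\hat\gamma\le9/4$ on $[0,2\rho_+]$.

*Step 1: the operators.* Put $\omega:=1/\log(1/\varepsilon)$ and $b:=1/m_2+\gamma^*+1$. On $E_1=\mathbb R$ and $E_2=\mathbb C\times\mathbb R$, define

$$f_1(\xi):=m\xi,\qquad f_2(\zeta,\ell):=\big((\mathrm i\omega+b\omega^2)\zeta,\ -\omega^2\psi\big),\qquad\psi:=\max\{|\zeta|-\ell,0\}.$$

For differences between two points, $\Delta\psi\,(\Delta|\zeta|-\Delta\ell)\ge(\Delta\psi)^2$. Hence

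$$\langle\Delta f_2,(\Delta\zeta,\Delta\ell)\rangle\ge\omega^2\big[(b-\tfrac12)|\Delta\zeta|^2+\tfrac12(\Delta\psi)^2\big].$$

For small $\omega$, this is at least $\|\Delta f_2\|^2/m_2$. So Lemma 5.1 applies.

Start both runs at $(\zeta_0,\ell_0)=(1,0)$, with $\xi_1^0=0$ in the first and $\xi_1^0=\varepsilon$ in the second. Put $h_k:=\omega^2\gamma_k$ and $T_k:=\sum_{j<k}h_j$. In either run,

$$|\zeta_{k+1}|=|\zeta_k|\exp\big(-h_k(b-\gamma_k/2+O(\omega^2))\big),\qquad\ell_{k+1}=\ell_k+h_k\max\{|\zeta_k|-\ell_k,0\}.\tag{19}$$

*Step 2: the steplengths.* The first run has $\gamma_k=\gamma^*$ for all $k$. In the second, $0\le\psi\le|\zeta_k|$ gives $\|f_2\|=\omega|\zeta_k|(1+O(\omega^2))$. Therefore

$$\rho_{k+1}/\rho_k=|m\hat\gamma(\rho_k)-1|\,(1+O(\omega^2)).$$

For small $\omega$, this ratio lies in $[1/2,2]$ when $\rho_k\le2\rho_+$. It is at most $1$ when $\rho_+\le\rho_k\le2\rho_+$, and at least $1+\delta/4$ when $\rho_k\le\rho_-$.

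Since $\rho_0$ is of order $e^{-1/\omega}/\omega$, it follows that $\rho_k\le2\rho_+$ for all $k$, and that $\rho_k\ge\rho_-/2$ for all $k\ge k_0$, where $k_0=O(1/\omega)$. Thus

$$\gamma_k\le\gamma^{**}:=\hat\gamma(\rho_-/2)<\gamma^*\quad(k\ge k_0),\qquad T_{k_0}=O(\omega).$$

Fix $a,a'$ with $b-\gamma^*/2<a<a'<b-\gamma^{**}/2$. By (19), for small $\omega$ and all $k$, the first run has $|\zeta_k|\ge e^{-aT_k}$ and the second has $|\zeta_k|\le(1+O(\omega))e^{-a'T_k}$.

*Step 3: the limits.* Define $\tilde\ell_0=0$ and $\tilde\ell_{k+1}=(1-h_k)\tilde\ell_k+h_k|\zeta_k|$. Then $\ell_k=\tilde\ell_k$ up to the first index with $\ell_k\ge|\zeta_k|$. Since $|\zeta_k|$ decreases, $\ell_k$ is constant from that index on, and $\tilde\ell_k$ never exceeds this constant. So $\lim\ell_k=\sup_k\tilde\ell_k$.

With $|\zeta_k|$ replaced by $e^{-aT_k}$, the linear recursion is Euler's scheme for $\dot Y_a=e^{-aT}-Y_a$, whose solution is

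$$Y_a(T)=\int_0^Te^{-(T-\tau)}e^{-a\tau}d\tau.$$

Each step multiplies the error by $1-h_k$ and adds $O(h_k\omega^2)$, so the error is $O(\omega^2)$ uniformly in $k$. The recursion is monotone in its input. Hence the two limits of $\ell_k$ differ by at least

$$\max Y_a-\max Y_{a'}-O(\omega).$$

Both maxima are attained at positive times, and $Y_a>Y_{a'}$ on $(0,\infty)$. So their difference is a positive constant. □

**Remark 5.1** In each of the three examples, take the Hilbert direct sum of the maps $f_j$ over a sequence $\varepsilon_n\to0$. The summands vanish at the origin and share a cocoercivity constant, so Lemma 5.1 applies to the sum, and each summand is invariant. Thus each phenomenon occurs for a single problem in $\ell^2$. In particular, under the assumption of Theorem 5.2, the continuous map $P$ can fail to be uniformly continuous on a ball.

## 6 Relations to other existing methods

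In this section, we combine the upper and lower bounds. Fix the parameters and numbers $0\le\sigma_-\le\sigma_+$, with $\sigma_+>0$, such that (2) holds for $\|Q\|=\sigma_+$. Define

$$\Omega(\varepsilon):=\sup\|P(z)-P(z')\|.$$

The supremum runs over all solvable problems (1), in all Hilbert spaces, for which the spectra of $Q^*Q$ and $QQ^*$ lie in $[\sigma_-^2,\sigma_+^2]$, and over all $z,z'$ within distance $2$ of $Z$ with $\|z-z'\|\le\varepsilon$.

### 6.1 Case 1

For $t=0$, $C=0$ and $c=\infty$, Algorithm 3.1 is the fixed-parameter form of the method of [7]. For $Q=I$ and $q=0$, it is the parallel form of the method of [6]; see [1, Sect. 5].

**Theorem 6.1** *Let $t=0$, $C=0$, $c=\infty$ and*

$$\kappa=\max\Big\{\alpha\beta,\frac1{\alpha\beta}\Big\}\,\frac{\alpha+\beta\sigma_+^2}{\alpha+\beta\sigma_-^2}.$$

*Then $\Omega(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $\theta\kappa\le2$. If $\kappa=1$, then $\Omega(\varepsilon)\le\varepsilon$. If $1<\kappa\le2/\theta$, there are $K_0,K_1>0$ such that, for all small $\varepsilon$,*

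$$K_0(\log(1/\varepsilon))^{-1/2}\le\Omega(\varepsilon)\le K_1(\log(1/\varepsilon))^{-p},$$

*where $p=1/2$ if $\theta\kappa<2$ and $p=1/8$ if $\theta\kappa=2$.*

*Proof* By (4), $s_1I\preceq S\preceq s_2I$ with

$$s_1=\frac{\min\{1,\alpha\beta\}}{\alpha+\beta\sigma_+^2},\qquad s_2=\frac{\max\{1,\alpha\beta\}}{\alpha+\beta\sigma_-^2}=\kappa s_1.$$

So Theorem 4.2 gives the upper bounds. For $t=0$ all blocks are available, and $m=1/s$. The numbers $s_1$ and $s_2$ are the weights of blocks with $\sigma=\sigma_+$ and $\sigma=\sigma_-$, and $m_1s_2=\kappa$. Theorems 5.1 and 5.2 give the remaining assertions. □

For $Q=I$, the nonexpansive case is $\alpha\beta=1$. It includes Spingarn's method [19], which is $\alpha=\beta=\theta=1$. After an arbitrarily small departure from $\alpha\beta=1$, determining the limit to accuracy $\delta$ requires, in the worst case, of the order of $\delta^{-2}$ correct digits of the starting point.

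### 6.2 Case 2

Now let $t$ and $c$ be arbitrary, and let $\sigma_-=0$, so that only $\|Q\|\le\sigma_+$ is prescribed. Choose $\kappa$ for this class as in Remark 3.1.

**Corollary 6.1** (i) *If $\theta\kappa<2$, then $\Omega(\varepsilon)$ is of exact order $(\log(1/\varepsilon))^{-1/2}$, except possibly when $t=1$, $c=\infty$ and $\alpha\beta=1$ hold together.*

(ii) *If $\theta\alpha\beta>2$, then $\Omega$ is bounded away from zero.*

*Proof* The primal block with $\sigma=0$ is always available and has gain $\alpha$. Dual blocks are available for all small $\sigma$, and their weight tends to $\beta$ as $\sigma\to0$. Hence (ii) follows from Theorem 5.2.

For (i), by Theorems 4.2 and 5.1, it suffices to find two different weights. Suppose that all the dual weights equal $\beta$. Then, identically in $\sigma$,

$$\beta m^2=m-\frac{\sigma^2}{4c\alpha^2},\qquad\text{where }m=\frac1\beta+\frac{(1-t)\sigma^2}\alpha.$$

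This forces $t=1$ and $c=\infty$. The primal weight is then $1/\alpha$, which differs from $\beta$ unless $\alpha\beta=1$. □

For instance, the first experiment in [1] uses $t=2$, $\theta=1.8$, $\alpha=6$ and $\beta=2.25$. These values fall under (ii). This is a statement about the parameters, not about that test problem.

### 6.3 Case 3

For $t=2$, Algorithm 3.1 has the same predictor as the method of [4,5]. Under the conditions of those papers, the latter is nonexpansive in an equivalent norm.

By the preceding proof, two blocks of different weights are available for every admissible choice of parameters with $t=2$. Proposition 5.1 and Remark 5.1 then give a problem in $\ell^2$ on which the iterates of $F$ are not uniformly equicontinuous. Hence $F$ is not nonexpansive in any metric that is uniformly equivalent to the norm. In this sense, Algorithm 3.1 does lie outside the proximal point framework, as suggested in [1, Sect. 5.4].

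## 7 Conclusions

In this article, we have studied the solution selected by the error-free extended splitting method with fixed parameters. It always depends continuously on the starting point, and it has a logarithmic modulus, independent of the monotone operators, when $\theta\kappa\le2$. For $t=0$, $C=0$ and $c=\infty$, this threshold is exact, and so is the order of the modulus below it.

Three questions remain open. The first is the exact threshold when $t\ne0$ or $c<\infty$, where our sufficient and necessary conditions need not agree. The second is the exact order at $\theta\kappa=2$, where our exponents are $1/8$ and $1/2$. The third is whether the lower bounds persist when $A$ and $B$ are subdifferentials, since our examples use rotations.
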